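# Set Membership Estimation with a Conservative Noise Bound Learns Nonlinear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** SME-OFU is an optimistic algorithm for linear contextual bandits, introduced by Xu and Li. It keeps every parameter that is consistent with a bound on the reward noise, and its logarithmic regret guarantee requires that bound to be exact. This paper asks what the same algorithm learns when the bound is too large. For suitably normalized contexts in $\mathbb R^d$ and a large enough bound, it learns every smooth reward function, linear or not. Its expected regret is $O(T^{(d-1)/(d+1)})$ for i.i.d. contexts, which is minimax optimal, and $O(T^{d/(d+2)})$ for adversarial contexts. Both exponents are smaller than the minimax exponent for smooth bandits with Gaussian noise. Both are exact for this algorithm, even when the rewards are linear and the overestimate is arbitrarily small. On a fixed action set with a nondegenerate interior maximizer, the regret is again $O(\log T)$.

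## I. Introduction

An optimistic bandit algorithm maintains a set of plausible parameters and plays the arm that looks best under one of them. When the noise is bounded, set membership estimation (SME) supplies such a set: a parameter is discarded as soon as one of its residuals exceeds the bound. Xu and Li [1] combined SME with optimism in the face of uncertainty (OFU). They proved an $O(d^3\log(dT))$ regret bound for linear rewards, provided that the algorithm is given the exact edge of the noise distribution.

In practice the bound will be an overestimate. The algorithm can still be run, but [1] gives no guarantee for it and proposes to modify it so that it learns the bound. The unmodified algorithm looks hopeless. Its uncertainty set never shrinks to a point, and it permanently overestimates every arm.

However, an overestimate that is the same for all arms does not affect any decision. Moreover, the optimistic index is the support function of a convex set. When the set shrinks to a point, its support function has $d$ degrees of freedom. When it stays large, it has infinitely many. This leads to our question: *which reward functions does SME-OFU learn when its noise bound is conservative?*

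**Our Contributions.** We bound the regret of SME-OFU, for any bounded continuous reward function, in terms of one geometric quantity that we call the contact defect (Theorem 1). The defect is zero for linear rewards and unit contexts, whatever the overestimate. It is also zero for smooth nonlinear rewards and unit contexts at acute angles, once the overestimate is a constant multiple of the smoothness constant (Proposition 1).

Consequently, the linear algorithm solves nonparametric bandits with no discretization, no added basis functions and no knowledge of the horizon. It also needs no estimate of the noise edge. For less smooth rewards, the noise bound acts as an inverse bandwidth and can be tuned to give the minimax rate for every Hölder order up to two (Corollary 1). We also prove a logarithmic bound for a nondegenerate maximizer (Theorem 2) and lower bounds (Theorem 3). The main tool is an inequality for nearly tangent cuts of a convex set made in an arbitrary order (Lemma 2).

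**Related Work.** In system identification, SME with an inexact bound has been studied through convergence to a neighborhood of the true parameter [2] and through learning the bound [3]. In misspecified linear bandits, least-squares optimism can have linear regret [4], and general guarantees contain a term linear in $T$ [5]. Sublinear regret is known when the misspecification is small relative to the gaps [6], or when least-squares fits preserve the best arm [7]. We assume neither.

For Hölder rewards of order $\beta$ in $m$ variables and Gaussian noise, the minimax regret is $T^{(m+\beta)/(m+2\beta)}$ up to logarithms [8]. It is known that an edge in the noise permits faster rates. See [9], [10] for regression, and [11] for Lipschitz bandits with a known noise density that has a jump. These works design their methods for the nonparametric problem. Here an unchanged linear algorithm attains the faster rates, for contextual problems and smoothness up to two. Bounding a smooth function by quadratic envelopes is classical in noiseless global optimization [12].

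The closest geometric result is that of Hug and Schneider [13, Theorem 2]. They obtain the rate $n^{-2/(d+1)}$ for approximating a convex body by a Poisson hyperplane process of intensity $n$ with any directional distribution. This corresponds to our i.i.d. bound with a single arm. In a bandit, the directions depend on earlier cuts. Our proof uses the device of adding a ball to a convex set, due to Dudley and to Bronshtein and Ivanov [14], [15]. Lemma 2(ii) is a variant of the packing arguments for greedy polytope approximation [16]. We have not found Lemma 2(i), with its exponent $d/2$, in the literature. Charging regret to deep cuts is the strategy of [1].

## II. Problem Formulation

### A. Contextual Bandit Formulation

Let $d\ge2$, let $\|\cdot\|$ be the Euclidean norm, and let $B$ be the closed unit ball of $\mathbb R^d$. Contexts lie in a compact set $\mathcal X\subseteq B$. At stage $t$ the agent receives a nonempty compact action set $\mathcal A_t\subseteq\mathcal X$, selects $x_t\in\mathcal A_t$, and observes
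$$r_t=f(x_t)+\eta_t .$$
The unknown function $f:\mathcal X\to[-1,1]$ is continuous. In [1], $f$ is linear and $\mathcal A_t$ consists of the context vectors of $K$ arms. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{x\in\mathcal A_t}f(x)-f(x_t).$$

Contexts are *adversarial* if $\mathcal A_t$ may depend on the whole past. They are *i.i.d.* if each $\mathcal A_t$ is drawn from one fixed law, independently of the past. The law is arbitrary, so a fixed action set is a special case.

### B. Assumptions

Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $x_t$. The first assumption is in force throughout.

**Assumption 1 (Noise with an Unknown Edge).** There are $\eta_*,c_0>0$ such that $|\eta_t|\le\eta_*$ and
$$\mathbb P(\eta_t+\eta_*\le\epsilon\mid\mathcal F_{t-1})\ge c_0\epsilon\qquad(0<\epsilon\le1).$$

After adjusting $c_0$, this follows from the assumptions of [1]. It covers uniform and truncated Gaussian noise. The algorithm is given neither $\eta_*$ nor $c_0$.

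The second assumption is used only where it is cited.

**Assumption 2 (Normalized Contexts).** For all $x,y\in\mathcal X$, we have $\|x\|=1$ and $x^\top y\ge0$.

**Definition 1 (Smooth Rewards).** For $0<\beta\le2$ and $L\ge1$, the class $\mathcal S(\beta,L)$ consists of the continuous $f:\mathcal X\to[-1,1]$ with the following property. For each $x\in\mathcal X$ there is $g_x$ with $\|g_x\|\le L$ and
$$f(y)\ge f(x)+g_x^\top(y-x)-L\|y-x\|^\beta\qquad(y\in\mathcal X).$$

The condition is one-sided. It covers Hölder functions of order $\beta$, Lipschitz convex functions, and finite maxima of such functions.

### C. Examples

**Example 1 (Nonnegative Features).** Nonnegative feature vectors scaled to unit length satisfy Assumption 2.

**Example 2 (Appending a Constant).** Given a raw feature $u\in\mathbb R^{d-1}$ with $\|u\|\le1$, put
$$\iota(u)=\frac{(u,1)}{\sqrt{1+\|u\|^2}},\qquad \mathcal X_0=\{\iota(u):\|u\|\le1\}.$$
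Then $\mathcal X_0$ satisfies Assumption 2. Any twice continuously differentiable function of $u$ with values in $[-1,1]$, viewed as a function of $\iota(u)$, lies in $\mathcal S(2,L)$ for some $L$.

Below, $h_P(x)=\max_{\theta\in P}\theta^\top x$ is the support function of a compact set $P$. Constants $C$ depend only on $d$ and $c_0$. Constants $c_d,C_d>0$ depend only on $d$. All of them may change from line to line.

## III. Algorithm & Regret Guarantees

### A. SME-OFU with a Conservative Bound

We use the algorithm of [1] without change. Ties are broken by any measurable rule.

> **Algorithm 1 (SME-OFU [1]).** Inputs: a compact convex set $\Theta_0$ and a number $\eta_{\max}$. For $t=1,2,\dots$:
> 1. Choose $(\theta_t,x_t)$ maximizing $\theta^\top x$ over $\Theta_{t-1}\times\mathcal A_t$.
> 2. Observe $r_t$ and set $\Theta_t=\Theta_{t-1}\cap\{\theta:|r_t-\theta^\top x_t|\le\eta_{\max}\}$.

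Fix $R\ge1$ with $\Theta_0\subseteq RB$, and call $s=\eta_{\max}-\eta_*\ge0$ the *slack*.

**Definition 2 (Core and Contact Defect).** The *core* is
$$Z=\{z\in\Theta_0:\ |z^\top x-f(x)|\le s\ \text{ for all }x\in\mathcal X\}.$$
If $Z\ne\emptyset$, the *contact defect* is
$$\xi=\max_{x\in\mathcal X}\big(f(x)+s-h_Z(x)\big)\ge0.$$

No observation can remove a point of the core. Hence $Z\subseteq\Theta_t$ for all $t$, and the algorithm is well defined whenever $Z\neq\emptyset$. The defect is zero exactly when $f+s$ agrees on $\mathcal X$ with the support function of the core.

### B. Regret Guarantees

**Theorem 1 (Regret Bound).** Suppose that $Z\ne\emptyset$. For every $T\ge1$:

(a) with adversarial contexts, $\ \mathbb E\,\mathrm{Reg}(T)\le C\xi T+C(RT)^{\frac d{d+2}}$;

(b) with i.i.d. contexts, $\ \mathbb E\,\mathrm{Reg}(T)\le C\xi T+C(RT)^{\frac{d-1}{d+1}}$.

The next proposition shows when the linear term disappears.

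**Proposition 1 (Size of the Defect).**

(a) Let $f(x)=\theta_*^\top x$. Suppose that for each $x\in\mathcal X$ there is $v_x$ with $v_x^\top x=1$, $\max_{y\in\mathcal X}|v_x^\top y|\le1$ and $\theta_*+sv_x\in\Theta_0$. Then $Z\neq\emptyset$ and $\xi=0$.

(b) Let Assumption 2 hold, $f\in\mathcal S(\beta,L)$, $s\ge6L$ and $\Theta_0\supseteq2sB$. Then $Z\ne\emptyset$. If $\beta=2$, then $\xi=0$. If $\beta<2$, then $\xi\le L(4L/s)^{\beta/(2-\beta)}$.

For a large enough $\Theta_0$, part (a) applies whenever the contexts lie on the unit sphere of some norm or have a constant nonzero coordinate.

**Corollary 1 (Nonlinear Rewards).** Let Assumption 2 hold and $f\in\mathcal S(\beta,L)$. Run SME-OFU from the cube $\Theta_0=[-2\eta_{\max},2\eta_{\max}]^d$.

(a) If $\beta=2$, then for every $\eta_{\max}\ge\eta_*+6L$ and every $T$,
$$\mathbb E\,\mathrm{Reg}(T)\le\begin{cases}C(\eta_{\max}T)^{\frac d{d+2}}&\text{for adversarial contexts},\\[2pt] C(\eta_{\max}T)^{\frac{d-1}{d+1}}&\text{for i.i.d. contexts}.\end{cases}$$

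(b) If $\beta<2$, take any $\eta_0\ge\eta_*+6L$ and set $\eta_{\max}=\eta_0T^{\frac{2-\beta}{d-1+\beta}}$. With i.i.d. contexts,
$$\mathbb E\,\mathrm{Reg}(T)\le C\eta_0T^{\frac{d-1}{d-1+\beta}}.$$

On easier instances the same algorithm recovers logarithmic regret, with neither linear rewards nor a tight bound.

**Theorem 2 (Logarithmic Regret).** In the setting of Corollary 1(a), let $\mathcal A_t=\mathcal X$ for all $t$. Suppose that $\mathcal X$ contains every unit vector within distance $r_0>0$ of some $x_*\in\mathcal X$. Suppose also that, for some $\mu>0$,
$$f(x_*)-f(x)\ge\mu\|x-x_*\|^2\qquad(x\in\mathcal X).$$
Then $\mathbb E\,\mathrm{Reg}(T)\le C'\log T$ for $T\ge2$, where $C'$ depends only on $d,c_0,\eta_{\max},\mu,r_0$.

**Theorem 3 (Lower Bounds).** Let $\mathcal X=\mathcal X_0$, and let the noise be i.i.d. uniform on $[-1,1]$. Two arms per stage suffice for each of the following.

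(a) For every algorithm, every $\beta\in(0,2]$ and every $T$, there are i.i.d. contexts and $f\in\mathcal S(\beta,1)$ with $\mathbb E\,\mathrm{Reg}(T)\ge c_dT^{\frac{d-1}{d-1+\beta}}$.

(b) Fix any $s>0$. Run SME-OFU with $\eta_{\max}=1+s$ from the cube in Corollary 1. For every sufficiently large $T$, there are a linear $f$ with $\|\theta_*\|\le1$ and a deterministic context sequence with
$$\mathbb E\,\mathrm{Reg}(T)\ge c_d(sT)^{\frac d{d+2}}.$$
There are also such an $f$ and i.i.d. contexts with $\mathbb E\,\mathrm{Reg}(T)\ge c_d(sT)^{\frac{d-1}{d+1}}$.

**On the Dependence on $T$.** By Theorem 3(a), the i.i.d. bounds in Corollary 1 are minimax optimal in $T$, with no logarithmic loss. The contexts have $d-1$ degrees of freedom. For $\beta=2$, our two exponents compare with the Gaussian minimax exponent [8] as follows:
$$\frac{d-1}{d+1}<\frac d{d+2}<\frac{d+1}{d+3}.$$
The instances in Theorem 3(b) have $\xi=0$, so both exponents in Theorem 1 are exact for SME-OFU. We do not claim that $d/(d+2)$ is the minimax exponent for adversarial contexts.

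**On the Cost of the Slack.** Theorem 3(b) shows that the worst-case logarithmic guarantee of [1] does not survive any fixed positive slack. In the worst case, the algorithm pays the nonparametric rate even when the rewards are linear. If the rewards are known to be linear and $d\ge4$, this rate is worse than the $\tilde O(\sqrt T)$ of OFUL [17].

**On Normalization.** Some condition on the contexts is necessary. Take a unit vector $x$, the fixed action set $\mathcal X=\{x,x/2\}$, a slack $0<s\le1$, the parameter $\theta_*=-sx/2$, and $\Theta_0\supseteq B$. The core contains $sx/2$, so $h_{\Theta_t}(x)=2h_{\Theta_t}(x/2)>0$ for all $t$. The algorithm therefore always plays $x$, and its regret is $sT/4$.

## IV. Proof of Theorem 1

The proof has four steps. We bound the regret by the excess of the index over its value on the core. We then bound the deep cuts geometrically, and treat adversarial and i.i.d. contexts in turn.

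**Step 1: Excess and deep cuts.** Write $F=h_Z$ and $U_t=h_{\Theta_t}$. On $\mathcal X$,
$$f+s-\xi\le F\le f+s,\qquad F\le U_t\le U_{t-1}.$$
Define the nonnegative quantities
$$e_t=U_{t-1}(x_t)-F(x_t),\qquad D_t=\max_{\mathcal A_t}F-F(x_t),\qquad G_t(\mathcal A)=\max_{\mathcal A}U_t-\max_{\mathcal A}F,$$
and put $\hat e_t=\min\{1,e_t\}$. Since $x_t$ maximizes $U_{t-1}$ over $\mathcal A_t$,
$$e_t=G_{t-1}(\mathcal A_t)+D_t.\tag{1}$$
Also $\Delta_t\le\min\{2,D_t+\xi\}$. Therefore
$$\Delta_t\le2\hat e_t+\xi.\tag{2}$$

Call stage $t$ a *deep cut* if $e_t>8\xi$ and $\eta_t+\eta_*\le e_t/8$. Let $I_t$ be the indicator of this event.

**Lemma 1 (Deep Cuts).** We have $\mathbb E[I_t\mid\mathcal F_{t-1}]\ge\frac{c_0}8\hat e_t\mathbf 1\{e_t>8\xi\}$. If $I_t=1$, then $U_t(x_t)\le F(x_t)+e_t/4$.

*Proof.* The first claim follows from Assumption 1, because $e_t$ is $\mathcal F_{t-1}$-measurable. For the second,
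$$U_t(x_t)\le r_t+\eta_{\max}=f(x_t)+s+(\eta_t+\eta_*)\le F(x_t)+\xi+e_t/8.\qquad\blacksquare$$

**Step 2: Bound the deep cuts by convex geometry.** The ellipsoidal potential of [1] is not useful here, because the uncertainty set does not collapse. We use the following lemma, proved in Appendix A.

**Lemma 2 (Nearly Tangent Cuts).** Let $Y\subseteq B$ be nonempty, compact and convex. Let $p_1,\dots,p_N\in B$ and unit vectors $u_1,\dots,u_N$ satisfy
$$\lambda_i:=p_i^\top u_i-h_Y(u_i)>0,\qquad p_j^\top u_i\le h_Y(u_i)+\lambda_i/4\quad(j>i).$$

(i) Then $\sum_i\lambda_i^{d/2}\le C_d$.

(ii) Suppose in addition that a compact convex set $P\subseteq B$ contains $Y$ and all the $p_i$, and that $h_P(u_i)-h_Y(u_i)\le A\lambda_i$ for all $i$. Then, for every $\ell>0$,
$$\#\{i:\lambda_i\ge\ell\}\le C_dA\,\ell^{-(d-1)/2}.$$

By Lemma 1, any collection of deep cuts, listed in time order, satisfies the hypothesis with
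$$Y=Z/R,\qquad p=\theta_t/R,\qquad u=x_t/\|x_t\|,\qquad \lambda=\frac{e_t}{R\|x_t\|}\ge\frac{e_t}R.\tag{3}$$

**Step 3: Adversarial contexts.** Lemma 2(i) and (3) give $\sum_tI_te_t^{d/2}\le C_dR^{d/2}$ on every sample path. Taking expectations and using Lemma 1,
$$\mathbb E\sum_{t=1}^T\hat e_t^{(d+2)/2}\,\mathbf 1\{e_t>8\xi\}\le CR^{d/2}.\tag{4}$$
Hölder's inequality yields
$$\mathbb E\sum_{t=1}^T\hat e_t\le8\xi T+T^{\frac d{d+2}}\big(CR^{d/2}\big)^{\frac2{d+2}}.$$
Together with (2), this proves part (a).

**Step 4: I.i.d. contexts.** Put
$$\gamma=\frac{d-1}{d+1},\qquad \phi(e)=\min\{e,e^{1/4}\},\qquad S(n)=\mathbb E\sum_{t=1}^n\phi(e_t).$$
The next lemma is proved in Appendix B, using Lemma 2(ii).

**Lemma 3 (Doubling).** With i.i.d. contexts, for all $n\ge1$,
$$S(2n)\le\tfrac54S(n)+8\xi n+C(Rn)^\gamma.$$

Since $\gamma\ge1/3$, we have $2^\gamma>5/4$ and $S(1)\le(2R)^{1/4}\le2R^\gamma$. Iterating Lemma 3 and summing the geometric series gives
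$$S(2^k)\le C\xi2^k+C(R2^k)^\gamma.$$
Choose $k$ with $T\le2^k<2T$. Then (2) and $\hat e_t\le\phi(e_t)$ prove part (b). $\blacksquare$

## V. Conclusion

A conservative noise bound turns SME-OFU into a nonparametric algorithm. Its index estimates the reward function plus a constant, and a smooth function plus a large constant is a support function on normalized contexts. The resulting regret is minimax optimal in the horizon for i.i.d. contexts, and its exponent is determined exactly for adversarial ones. We have not optimized the dependence of the constants on $d$. We also leave open whether a variant with memory sublinear in $T$ keeps these rates.

## Appendix

Appendices A and B prove Lemmas 2 and 3. Appendix C proves Proposition 1 and Corollary 1. Appendices D and E prove Theorems 2 and 3.

### A. Proof of Lemma 2

We attach disjoint prisms to the cuts and compare volumes. Let $\sigma$ be the surface area of $2B$. Every convex body inside $2B$ has surface area at most $\sigma$.

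*The prisms.* Choose $z_i\in Y$ with $z_i^\top u_i=h_Y(u_i)$. Write $p_i-z_i=\lambda_iu_i+v_i$ with $v_i\perp u_i$, and note that $\lambda_i\le2$. Put $\rho_i=\sqrt{\lambda_i}/2$ and
$$Q_i=\Big\{z_i+\tau v_i+w+(1+h)u_i:\ \tfrac34\le\tau\le1,\ \ w\perp u_i,\ \ \|w\|\le\rho_i,\ \ \tfrac{\lambda_i}4<h\le\tfrac{\lambda_i}2\Big\}.$$
For these parameters,
$$1-\tfrac34\lambda_i\le1+h-\tau\lambda_i\le1-\tfrac14\lambda_i.$$
Since $\lambda_i\le2$, it follows that $|1+h-\tau\lambda_i|\le1-\lambda_i/4$. The squared distance from the corresponding point of $Q_i$ to $z_i+\tau(p_i-z_i)$ is therefore at most $\lambda_i/4+(1-\lambda_i/4)^2\le1$. Thus
$$Q_i\subseteq[z_i,p_i]+B\subseteq2B.\tag{5}$$

Every $y\in Q_i$ satisfies
$$y^\top u_i>h_Y(u_i)+1+\lambda_i/4.\tag{6}$$
For $j>i$, both $z_j$ and $p_j$ have inner product at most $h_Y(u_i)+\lambda_i/4$ with $u_i$. By (5), no point of $Q_j$ satisfies (6). Hence the prisms are pairwise disjoint.

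The height of $Q_i$ is $\rho_i^2$. Its base is the sum of a segment of length $\|v_i\|/4$ and a $(d-1)$-dimensional ball of radius $\rho_i$. Therefore
$$\mathrm{vol}(Q_i)\ge c_d\,\rho_i^d\,(\rho_i+\|v_i\|).\tag{7}$$

*Part (i).* Let $\delta(y)=\mathrm{dist}(y,Y)-1$. By (6), $\delta>0$ on $Q_i$. For $y\in Q_i$ we also have
$$\|y-z_i\|^2\le(1+2\rho_i^2)^2+(\rho_i+\|v_i\|)^2.$$
Using $\sqrt{a^2+b^2}\le a+b^2/2$ for $a\ge1$, we obtain
$$\delta(y)\le2\rho_i^2+\tfrac12(\rho_i+\|v_i\|)^2\le4(\rho_i+\|v_i\|)^2.$$
The factor $\rho_i+\|v_i\|$ now cancels against (7):
$$\int_{Q_i}\delta(y)^{-1/2}\,dy\ge c_d\lambda_i^{d/2}.$$

On the other hand, $\delta\le2$ on $2B$. For $r>0$, the set $\{\delta=r\}\cap2B$ lies in the boundary of the convex body $(Y+(1+r)B)\cap2B$. The coarea formula gives
$$\int_{2B\cap\{\delta>0\}}\delta(y)^{-1/2}\,dy\le\sigma\int_0^2r^{-1/2}\,dr=2\sqrt2\,\sigma.$$
Summing over the disjoint prisms proves (i).

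*Part (ii).* By (5), $Q_i\subseteq P+B$. By (6), every $y\in Q_i$ has $y^\top u_i>h_{P+B}(u_i)-A\lambda_i$. Hence $y$ is within distance $A\lambda_i$ of the boundary of $P+B$.

The prisms with $\ell\le\lambda_i<2\ell$ therefore lie in the inner boundary layer of $P+B$ of thickness $2A\ell$. The inner parallel sets of $P+B$ are convex subsets of $2B$, so this layer has volume at most $2A\ell\sigma$. By (7), each such prism has volume at least $c_d\ell^{(d+1)/2}$. There are thus at most $C_dA\ell^{-(d-1)/2}$ of them. Summing over $\ell,2\ell,4\ell,\dots$ proves (ii). $\blacksquare$

### B. Proof of Lemma 3

Call a stage $t\in(n,2n]$ *fresh* if
$$U_n(x_t)-F(x_t)\le257\,e_t,$$
and *stale* otherwise. Freshness is $\mathcal F_{t-1}$-measurable.

*Stale stages.* At a stale stage, (1) gives
$$257e_t<U_n(x_t)-F(x_t)\le G_n(\mathcal A_t)+D_t\le G_n(\mathcal A_t)+e_t.$$
So $e_t\le G_n(\mathcal A_t)/256$, and hence $\phi(e_t)\le\frac14\phi(G_n(\mathcal A_t))$.

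Let $k\le n<t$. Both $\mathcal A_t$ and $\mathcal A_k$ are independent of $\Theta_{k-1}$, and they have the same law. Since $\Theta_n\subseteq\Theta_{k-1}$,
$$\mathbb E\,\phi(G_n(\mathcal A_t))\le\mathbb E\,\phi(G_{k-1}(\mathcal A_t))=\mathbb E\,\phi(G_{k-1}(\mathcal A_k))\le\mathbb E\,\phi(e_k),$$
where the last step uses (1). Pairing $t$ with $k=t-n$ shows that the stale stages contribute at most $S(n)/4$ to $S(2n)-S(n)$.

*Fresh stages.* Those with $e_t\le8\xi$ contribute at most $8\xi n$. For $\lambda\in\{2^j:j\in\mathbb Z\}$, let $N_\lambda$ be the expected number of fresh stages with $e_t>8\xi$ and $\lambda<e_t\le2\lambda$.

The fresh deep cuts satisfy the hypothesis of Lemma 2(ii), under the substitution (3), with $P=\Theta_n/R$ and $A=257$. So at most $C_d(R/\lambda)^{(d-1)/2}$ of them have $e_t>\lambda$. By Lemma 1,
$$N_\lambda\le\min\Big\{n,\ \frac{C(R/\lambda)^{(d-1)/2}}{\min\{1,\lambda\}}\Big\}.\tag{8}$$

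For $\lambda<1$, split the sum at $\tau=R^\gamma n^{\gamma-1}$. Use the first bound in (8) below $\tau$ and the second above it:
$$\sum_{\lambda<1}\phi(2\lambda)N_\lambda\le4n\tau+C(R/\tau)^{(d-1)/2}\le C(Rn)^\gamma.$$
For $\lambda\ge1$, the inequality $\min\{a,b\}\le a^\gamma b^{1-\gamma}$ gives $N_\lambda\le C(Rn/\lambda)^\gamma$. Since $\gamma\ge1/3$,
$$\sum_{\lambda\ge1}\phi(2\lambda)N_\lambda\le C(Rn)^\gamma\sum_{j\ge0}2^{j(1/4-\gamma)}\le C(Rn)^\gamma.$$
Adding the contributions proves the lemma. $\blacksquare$

### C. Proofs of Proposition 1 and Corollary 1

*Proposition 1(a).* The point $\theta_*+sv_x$ lies in $Z$, and its inner product with $x$ is $f(x)+s$.

*Proposition 1(b).* Let $\zeta=\sup_{r\ge0}(Lr^\beta-sr^2/4)$. If $\beta=2$, then $\zeta=0$. If $\beta<2$, the expression is positive only for $r<(4L/s)^{1/(2-\beta)}$, so
$$\zeta\le L(4L/s)^{\beta/(2-\beta)}\le L.$$
Fix $x\in\mathcal X$ and set
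$$z=g_x+\kappa x,\qquad \kappa=f(x)+s-\zeta-g_x^\top x.$$
Then $s/2\le s-3L\le\kappa\le s+2L$. Hence $\|z\|\le2s$ and $z\in\Theta_0$.

Let $y\in\mathcal X$ and $r=\|y-x\|$. Since $x^\top y=1-r^2/2$,
$$\begin{aligned}z^\top y&=f(x)+s-\zeta+g_x^\top(y-x)-\kappa r^2/2\\&\le f(y)+s-\zeta+Lr^\beta-sr^2/4\ \le\ f(y)+s.\end{aligned}$$
Since $x^\top y\ge0$, we also have $z^\top y\ge g_x^\top y\ge-L\ge f(y)-s$. Thus $z\in Z$. Finally $z^\top x=f(x)+s-\zeta$, and so $\xi\le\zeta$. $\blacksquare$

*Corollary 1.* The cube contains $2sB$, and we may take $R=2\sqrt d\,\eta_{\max}$. Part (a) follows from Theorem 1 with $\xi=0$.

In part (b), $s\ge6L\,T^{(2-\beta)/(d-1+\beta)}$, so $\xi\le LT^{-\beta/(d-1+\beta)}$. Both terms of Theorem 1(b) are then at most $C\eta_0T^{(d-1)/(d-1+\beta)}$. $\blacksquare$

### D. Proof of Theorem 2

Here $\xi=0$, so $F=f+s$ on $\mathcal X$ and $\Delta_t=D_t\le e_t$. Put $\lambda_0=\min\{1,\mu r_0^2/2\}$. By (2) and (4), the stages with $e_t>\lambda_0$ contribute at most $C(R/\lambda_0)^{d/2}$ to the expected regret. The stages with $e_t\le1/T$ contribute at most $1$.

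The remaining stages are covered by $O(\log T)$ classes $\lambda<e_t\le2\lambda$, with $\lambda=2^{-j}\lambda_0$ and $j\ge1$. Fix one class. Its stages satisfy
$$\|x_t-x_*\|\le\sqrt{2\lambda/\mu}<r_0.$$
So $x_t$ is a local maximizer of $x\mapsto\theta_t^\top x$ on the unit sphere, which forces $\theta_t=\|\theta_t\|x_t$.

Split the class into eight groups according to the value of $\Delta_t\in[0,2\lambda]$, using intervals of length $\lambda/4$. Let $t<t'$ be deep cuts in the same group. By Lemma 1,
$$\theta_{t'}^\top x_t\le F(x_t)+\tfrac\lambda2\le F(x_{t'})+\tfrac{3\lambda}4<\theta_{t'}^\top x_{t'}-\tfrac\lambda4.$$
Therefore
$$\tfrac\lambda4<\theta_{t'}^\top(x_{t'}-x_t)=\tfrac12\|\theta_{t'}\|\,\|x_{t'}-x_t\|^2\le\tfrac R2\|x_{t'}-x_t\|^2.$$
Within a group, the contexts of the deep cuts are thus $\sqrt{\lambda/(2R)}$-separated points of a ball of radius $\sqrt{2\lambda/\mu}$. Comparing volumes, the class contains at most $8(1+4\sqrt{R/\mu})^d$ deep cuts.

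By Lemma 1, the expected sum of $e_t$ over the class is at most $8/c_0$ times this number. Summing over the classes proves the theorem. $\blacksquare$

### E. Proof of Theorem 3

In both parts, $y=\iota(0)$ and $\mathcal A_t=\{y,a_{i_t}\}$, for points $a_1,\dots,a_n\in\mathcal X_0$ chosen below.

*Part (a).* We use the standard construction with disjoint bumps. For small $h$, choose $n\ge c_dh^{-(d-1)}$ points such that $y,a_1,\dots,a_n$ are $2h$-separated. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in the open unit ball, with $\psi(0)=1$. For independent uniform signs $\sigma_i$, let
$$f(x)=\epsilon\sum_i\sigma_i\psi\big((x-a_i)/h\big),\qquad\epsilon=c_1h^\beta.$$
The first two derivatives of $f$ are bounded by $C_d\epsilon/h$ and $C_d\epsilon/h^2$. If $c_1=c_1(d)$ is small, then $f\in\mathcal S(\beta,1)$, with $g_x=0$ for $\beta\le1$ and $g_x=\nabla f(x)$ for $\beta>1$.

Take $h=c_2T^{-1/(d-1+\beta)}$, with $c_2=c_2(d)$ small enough that $\epsilon T\le n/2$. Let the $i_t$ be i.i.d. uniform on $\{1,\dots,n\}$.

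A reward from $a_i$ lies in $[-1+\epsilon,1-\epsilon]$ with probability $1-\epsilon$. On this interval its density does not depend on $\sigma_i$. With probability at least $1-\epsilon T/n\ge1/2$, all rewards from $a_{i_t}$ before stage $t$ lie in this interval. On that event the posterior of $\sigma_{i_t}$ is uniform, and either arm has conditional expected regret $\epsilon/2$. The regret averaged over the signs is therefore at least $\epsilon T/4$, which proves (a).

*Part (b).* Let $0<\delta\le1/10$. We construct points $a_i=\iota(u_i)$ with $1/2\le\|u_i\|\le1$, so that $0\le a_i^\top y\le2/\sqrt5$. We also construct vectors $w_i$ with
$$\|w_i\|\le2,\qquad1+\tfrac\delta2\le w_i^\top a_i\le1+\delta,\qquad|w_i^\top y|\le1,\tag{9}$$
and with $|w_i^\top a_j|\le1$ for every $a_j\ne a_i$ that can be offered before $a_i$. The number of points will be $n\ge c_d\delta^{-k/2}$, where $k=d-1$ or $k=d$.

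*I.i.d. contexts ($k=d-1$).* Choose the $a_i$ to be $\sqrt{2\delta}$-separated, so that $0\le a_i^\top a_j\le1-\delta$ for $j\ne i$. Put $w_i=(1+\delta)a_i$. Then (9) holds, and $|w_i^\top a_j|\le1$ for all $j\ne i$. Let the $i_t$ be i.i.d. uniform.

*Deterministic contexts ($k=d$).* Take a $2\sqrt\delta$-separated set of at least $c_d\delta^{-(d-2)/2}$ unit vectors in $\mathbb R^{d-1}$. Multiply it by each of the radii $\frac12,\frac12+\delta,\frac12+2\delta,\dots$ not exceeding $1$. List the resulting points $u_i$ in order of nondecreasing radius, and put $\omega_i=u_i/\|u_i\|$.

For $j<i$ we have $\omega_i^\top u_j\le\|u_i\|-\delta$. This is clear if $u_j$ has a smaller radius. If both points have radius $r\geq1/2$, separation gives $\omega_i^\top u_j\le r(1-2\delta)\le r-\delta$. Set
$$q_i=\tfrac1{\sqrt2}\big(\omega_i,\ \delta-\|u_i\|\big),\qquad w_i=a_i+q_i.$$
Then $\|q_i\|\le1$ and $\delta/2\le q_i^\top a_i\le\delta$. Also $q_i^\top y\le0$, and $q_i^\top a_j\le0$ for $j<i$. Inner products between points of $\mathcal X_0$ lie in $[0,1]$. Hence (9) holds, and $|w_i^\top a_j|\le1$ for $j<i$. Let $i_t=\lceil tn/T\rceil$.

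*The regret in both cases.* Put $\delta=c_3(sT)^{-2/(k+2)}$ and $\lambda=s\delta/2$. Choose $c_3=c_3(d)$ small enough that $\lambda T\le n/2$. For large $T$, we have $\delta\le1/10$ and $\lambda\le1$.

Let $\theta_*=\lambda y/4$. Then $y$ is always the optimal arm, and each play of an $a_i$ costs at least $\frac\lambda4(1-2/\sqrt5)\ge\lambda/40$.

Consider the parameters $\vartheta_i=\theta_*+sw_i$, which lie in $\Theta_0$. Playing a context $x$ with $|w_i^\top x|\le1$ cannot remove $\vartheta_i$. By (9), a play of $a_i$ removes it with probability at most $s\delta/2=\lambda$. The expected number of stages before $t$ that offer $a_{i_t}$ is at most $T/n$. Therefore
$$\mathbb P(\vartheta_{i_t}\in\Theta_{t-1})\ge1-\lambda T/n\ge1/2.$$
On this event, $U_{t-1}(a_{i_t})\ge s+\lambda$.

Each play of $y$ has $\eta_t\le-1+\lambda/4$ with probability $\lambda/8$. After the first such play, the index of $y$ is permanently at most $s+\lambda/2$. So the expected number of stages at which $\vartheta_{i_t}\in\Theta_{t-1}$ and $y$ is played is at most $8/\lambda$. It follows that
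$$\mathbb E\,\mathrm{Reg}(T)\ge\frac\lambda{40}\Big(\frac T2-\frac8\lambda\Big)=\frac{c_3}{160}(sT)^{\frac k{k+2}}-\frac15.$$
For large $T$, this gives both claims. $\blacksquare$

## References

[1] H. Xu and Y. Li, "Set membership estimation for stochastic linear contextual bandits," arXiv:2606.20022, 2026.

[2] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," *Int. J. Robust Nonlinear Control*, 2021.

[3] Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, "Learning the uncertainty sets for control dynamics via set membership: A non-asymptotic analysis," arXiv:2309.14648.

[4] A. Ghosh, S. R. Chowdhury, and A. Gopalan, "Misspecified linear bandits," arXiv:1704.06880.

[5] T. Lattimore, C. Szepesvári, and G. Weisz, "Learning with good feature representations in bandits and in RL with a generative model," *ICML*, 2020.

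[6] C. Liu, M. Yin, and Y.-X. Wang, "No-regret linear bandits beyond realizability," arXiv:2302.13252.

[7] D. Banerjee and A. Gopalan, "Bad values but good behavior: Learning highly misspecified bandits and MDPs," arXiv:2310.09358.

[8] Y. Liu, Y. Wang, and A. Singh, "Smooth bandit optimization: Generalization to Hölder space," arXiv:2012.06076.

[9] P. Hall, B. U. Park, and S. E. Stern, "On polynomial estimators of frontiers and boundaries," *J. Multivariate Anal.*, 1998.

[10] M. Jirak, A. Meister, and M. Reiß, "Adaptive function estimation in nonparametric regression with one-sided errors," *Ann. Statist.*, 2014.

[11] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," arXiv:0809.4882, Corollary 4.6.

[12] L. Breiman and A. Cutler, "A deterministic algorithm for global optimization," *Math. Programming*, 1993.

[13] D. Hug and R. Schneider, "Poisson hyperplane processes and approximation of convex bodies," arXiv:1908.09498.

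[14] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[15] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, 1975.

[16] G. K. Kamenev, "A class of adaptive algorithms for approximating convex bodies by polyhedra," *Comput. Math. Math. Phys.*, 1992.

[17] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.
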